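# Sharp Thresholds for Shortest Path Kernels on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the shortest path kernel and the generalized shortest path kernel distinguish random graphs with different numbers of clusters. The graphs have $n$ nodes, average degree $c=n^{1/a}$ and signal-to-noise ratio $s$. For every non-integer $a>2$ we determine the threshold of the shortest path kernel. It is $s=c^{\beta(a)}$, for an explicit, positive and non-monotone function $\beta$. Below the threshold the two classes have asymptotically the same distribution of feature vectors, so every classifier fails. Above it a linear classifier succeeds. For $1<a<2$ the kernel always fails. In contrast, the generalized kernel succeeds for every $a>1$ as soon as $s\to\infty$, while no method works when $s\to0$. The results hold for any two distinct fixed numbers of clusters.

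## 1 Introduction

Graph kernels turn graph classification into the classification of feature vectors. Each kernel discards some information about the graph, and choosing between kernels requires knowing what is lost. The *shortest path* (SP) kernel of Borgwardt and Kriegel [9] keeps the number of node pairs at each distance. Hermansson, Johansson and Watanabe [12] proposed the *generalized shortest path* (GSP) kernel, which also records how many shortest paths join each pair.

Their experiments showed that the GSP kernel is better at separating Erdős–Rényi graphs from graphs with two planted clusters. They explained this by comparing expected feature vectors, under an independence assumption for the SP kernel and heuristically for the GSP kernel. They asked for guarantees, with more general numbers of clusters, that the GSP vectors differ while the SP vectors are similar.

Close expectations do not give such a guarantee. The coordinates of the SP vector are strongly correlated, and a classifier can use the correlations to detect a tiny difference between the means. It can also use the exact integer values of the coordinates.

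In this paper we answer the question for graphs of polynomial average degree. We find the signal strength at which the SP vector becomes informative, up to a constant factor and against arbitrary classifiers. We also show that the GSP vector is nearly as informative as the whole graph. The gap between the two kernels is a power of $n$.

The limits of detection from the whole graph are well studied. For two clusters the threshold is the Kesten–Stigum bound, and cycle counts attain it [2, 16]. Our GSP classifier is built on this idea. The *matrix* of distances can be used to recover clusters [6], even down to that bound [1, 21], but the SP kernel keeps only its histogram. Approximations to the expected histogram appear in [7, 15], and [7] describes its oscillation with the density. Worst-case limitations of graph kernels are studied in [14]. We know of no earlier threshold for either kernel on these models.

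Our lower bound needs a local limit theorem for the histogram. We adapt methods developed for subgraph counts by Gilmer and Kopparty [11], Berkowitz [5], and Sah, Sawhney and Zhu [19, 20]; see [10] for cliques in sparse graphs.

Sections 2 to 4 give the notation, the kernels and the random graph models. Section 5 states the results and Sect. 6 proves them. Section 7 lists what remains open.

## 2 Preliminaries

For a graph on $n$ nodes, let $n_d$ be the number of unordered node pairs at distance $d$. Let $n_{d,x}$ be the number of these pairs joined by exactly $x$ shortest paths. Following [12], we call $[n_d]_{d\ge1}$ the *SPI feature vector* and $[n_{d,x}]_{d,x\ge1}$ the *GSPI feature vector*.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ when also $B\lesssim A$. Constants may depend on the fixed parameters of the model. "Whp" means with probability $1-o(1)$. A graph $H$ has $e(H)$ edges, and $P_j$ is the path with $j$ edges. An edge set is regarded as a graph without isolated nodes.

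We use three published facts.

* **Diameter** [8, Ch. 10]. If $j\ge2$ is fixed and $(np)^j/n-2\log n\to\infty$, then $G(n,p)$ has diameter at most $j$ whp.
* **Poisson approximation** [4]. A sum of independent Bernoulli variables with means $p_e$ is within total variation distance $\max_e p_e$ of the Poisson law with the same mean.
* **Hypercontractivity** [18, Ch. 9]. A polynomial $f$ of degree $D$ in independent fair bits satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$.

## 3 The Two Kernels and Their Classifiers

The SPI and GSPI kernels are the inner products of the corresponding feature vectors. A support vector machine with either kernel outputs a *linear classifier*, that is, a threshold on a linear function of the feature vector. Any version of the SP kernel on unlabeled graphs is a function of the SPI vectors, so our lower bounds apply to all versions.

The graphs considered here are connected whp, and then the coordinates of either vector sum to $\binom n2$. Every linear classifier can therefore be made homogeneous. In particular, the Euclidean normalization used in [12] does not affect our results.

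The *accuracy* of a classifier is its probability of being correct when the two classes are equally likely. The best accuracy is $(1+d_{\rm TV})/2$, where $d_{\rm TV}$ is the total variation distance between the two laws of its input.

## 4 Random Graph Models

Fix $a>1$, $\gamma_0<1$ and an integer $k\ge1$, and let $k$ divide $n$. Put $c=n^{1/a}$ and $p=c/n$, and let $\gamma=\gamma(n)\in(0,\gamma_0]$. A *$k$-cluster graph* is generated by splitting the nodes uniformly into $k$ equal clusters and including each pair $e$ independently with probability

$$p_e=p(1+\gamma J_e),\qquad J_e=\begin{cases}k-1&\text{inside a cluster,}\\-(1-k/n)&\text{between clusters.}\end{cases}$$

The values $J_e$ at each node sum to zero, so expected degrees do not depend on $k$. The case $k=1$ is $G(n,p)$, and $k=2$ is the model of [12] with $\alpha_0=\gamma$. The *signal-to-noise ratio* is

$$s=\gamma^2c.$$

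The laws of the feature vectors do not depend on the partition, so we fix it unless stated otherwise. We write $\mathbb E_k$ for expectation. As a matrix with zero diagonal, $J$ satisfies $\operatorname{tr}J^j=(k-1+o(1))n^j$ for fixed $j\ge3$.

Let $\xi_e$ be the edge indicators. We use the orthogonal basis $\chi_A=\prod_{e\in A}(\xi_e-p_e)$, as in Janson [13], and write $\chi[F]$ for the sum of $\chi_A$ over all copies $A$ of $F$. Put $\Phi_H=n^{|V(H)|}p^{e(H)}$, with $\Phi_\emptyset=1$.

For disjoint edge sets $F_0,F'$ of a fixed graph $H$, define

$$Z(H,F_0,F')=\sum p^{e(H)-e(F_0)}\prod_{e\in F_0}(\xi_e-p_e)\prod_{e\in F'}\gamma J_e,$$

where the sum runs over injective placements of the nodes of $H$. The number of embeddings of $H$ in the random graph is $X_H=\sum_{F_0,F'}Z(H,F_0,F')$. Orthogonality gives

$$\|Z(H,F_0,F')\|_2\lesssim\gamma^{e(F')}\,\Phi_H\,\Phi_{F_0}^{-1/2}.\tag{1}$$

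A *free leaf* is a node of degree one in $F'$ that is not a node of $F_0$. If there is a free leaf, then (1) improves by a factor $1/n$. Indeed, after all other nodes are placed, the sum of its factor $J_e$ over its available positions is $O(1)$.

## 5 Results

The task is to distinguish $k$-cluster graphs from $k'$-cluster graphs, where $k\ne k'$ are fixed and $n,c,\gamma$ are common to both classes.

For non-integer $a>2$, put $L=\lfloor a\rfloor$ and $\theta=a-L$, and define

$$h_0=a-3-4\theta,\qquad h_1=a-8-2\theta,\qquad h_i=a-1-(i+1)(i+1+2\theta)\quad(i\ge2),$$

$$\beta(a)=\min_{0\le i\le L-2}\frac{\max\{i+\theta,\,h_i\}}{2(L-i)},\qquad s_*=c^{\beta(a)}.$$

All terms in the minimum are positive, and the term $i=0$ is less than $1/2$. Thus $0<\beta(a)<1/2$.

**Theorem 1.** *If $1<a<2$, every classifier based on the SPI feature vector has accuracy $1/2+o(1)$. If $a>2$ is not an integer, the following hold for classifiers based on this vector.*

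1. *If $s/s_*\to0$, every classifier has accuracy $1/2+o(1)$.*
2. *If $s/s_*\to\infty$, some linear classifier has accuracy $1-o(1)$.*
3. *If $s\asymp s_*$, the best accuracy is bounded away from both $1/2$ and $1$, and a linear classifier attains it up to $o(1)$.*

**Theorem 2.** *Let $a>1$. If $s\to\infty$, some linear classifier based on the GSPI feature vector has accuracy $1-o(1)$. If $s\to0$, every classifier has accuracy $1/2+o(1)$, even if it sees the whole graph.*

**Table 1.** The threshold exponent of the SPI kernel. For the GSPI kernel the exponent is $0$ throughout.

| Range of $a$ | $\beta(a)$ |
|---|---|
| $1<a<2$ | detection is impossible |
| $2<a<3$ | $\theta/4$ |
| $3<a<4$ | $\theta/6$ |
| $4<a<5$ | $\max\{\theta,1-3\theta\}/8$ |
| $5<a<6$ | $\min\{\max\{\theta,2-3\theta\}/10,\ (1+\theta)/8\}$ |
| $a\to\infty$ | $(1+o(1))/(2\sqrt a)$ |

**Remark.** Throughout the range $1\ll s\ll c^{\beta(a)}$, the GSPI kernel allows almost perfect classification and the SPI kernel is no better than a coin.

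The formula for $\beta$ has the following meaning. The signal in $n_d$ comes from cycles of length $2d$, and the noise comes from counts of trees. The term $i+\theta$ is the noise from paths at distance $d=L-i$. Noise from branching trees can be cancelled with the $i$ larger distances, and $h_i$ measures what is left of it.

## 6 Analysis

Section 6.1 derives Theorem 1 from two lemmas, which are proved in Sects. 6.3 and 6.4. Section 6.2 proves Theorem 2.

Except in Sect. 6.2 and in the case $a<2$ of Theorem 1, we assume that $a>2$ is not an integer and write $s$ for $\max\{\gamma^2c,1\}$. This does not change the cases of Theorem 1, because $s_*\to\infty$. For every integer $j$ put

$$\lambda_j=c^j/n.$$

Note that $1/c\ll\lambda_L=c^{-\theta}\ll1$.

### 6.1 Comparison of SPI Feature Vectors

In Sect. 6.3 we choose a constant $R\ge L+3$ and construct integer-valued polynomials $\tilde n_1,\dots,\tilde n_L$ in the edge indicators. They have degree at most $D=RL$, and they equal $n_1,\dots,n_L$ whp in both classes. With $\tilde n_d=0$ for $d\le0$, put

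$$Y_d=\tilde n_d-2c\,\tilde n_{d-1}+c^2\tilde n_{d-2},\qquad f_v=\sum_{d=1}^Lv_d\,c^{-d}\,Y_d\quad(v\in\mathbb R^L).$$

For a tree $T$ with $1\le t\le D$ edges, let $\kappa_T(v)$ be the coefficient of $\chi[T]$ in $f_v$ under $G(n,p)$. Define

$$w_T(v)=\frac{\kappa_T(v)\sqrt{nc^t}}{|\operatorname{Aut}T|},\qquad\sigma(v)^2=\operatorname{Var}_1\Big(\sum_T\kappa_T\chi[T]\Big)\asymp\sum_Tw_T^2.$$

Put $S(v)=\sum_d|v_d|\lambda_d$. For $2\le j\le R$, let

$$\varphi_j(x)=\sum_{m=j}^R\frac{(-1)^{m-1}}{m!}\binom mj(1-c^{-m})(1-c^{1-m})^2x^{m-1},\qquad U_j=\sum_dv_d\varphi_j(\lambda_d).$$

Finally, let $z=(z_2,\dots,z_R)$, where

$$z_2=\lambda_6^{-1/2}U_2,\qquad z_3=\lambda_3^{-1/2}(U_3+U_2/c),\qquad z_j=\lambda_j^{-1/2}U_j\quad(j\ge4).$$

**Lemma 1.** *The following hold uniformly in $v$.*

*(a) In the $k$-cluster model,*
$$\Big\|f_v-\mathbb E_kf_v-\sum_T\kappa_T\chi[T]\Big\|_2\lesssim|v|+n^{-1/2}\sum_d|v_d|s^d.$$

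*(b) Every tree with $t$ edges has $|w_T|\lesssim\lambda_t^{-1/2}|v|$. Moreover $2w_{P_j}=\lambda_j^{-1/2}(v_j+O(S(v)))$, where $v_j=0$ for $j>L$.*

*(c) With maxima over trees other than paths, $\max|w_T|\lesssim|z|+|v|$ and $|z|\lesssim\max|w_T|+|v|$.*

*(d) We have $\mathbb E_kY_d-\mathbb E_1Y_d=O(c^ds^d)$. If $d\ge2$ and $s\to\infty$, this difference is $-\big(\frac{k-1}4+o(1)\big)c^ds^d$.*

If $j$ maximizes $|v_j|$, part (b) gives

$$|w_{P_j}|\asymp\lambda_j^{-1/2}|v|,\qquad\text{and hence}\qquad|v|\lesssim\lambda_L^{1/2}\sigma(v).\tag{2}$$

The vector $Y$ lies in a lattice $\Lambda$, the image of $\mathbb Z^L$ under a triangular matrix with unit diagonal. Define the matrix $\Sigma$ by $\tau^{\mathsf T}\Sigma\tau=\sigma(v)^2$, where $v_d=c^d\tau_d$. It does not depend on $k$, and by (2) its least eigenvalue tends to infinity.

**Lemma 2.** *Let $s\lesssim s_*$, and let $\mathcal N_k$ be the Gaussian density with mean $\mathbb E_kY$ and covariance $\Sigma$. Then*
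$$\sum_{y\in\Lambda}\big|\Pr\nolimits_k[Y=y]-\mathcal N_k(y)\big|\to0.$$

It remains to find the best ratio of signal to noise among the statistics $f_v$. For $2\le d\le L$ and $i=L-d$, put

$$B_d=c^{h_i/2}=\begin{cases}\lambda_3^{-1/2}\lambda_L^2&i=0,\\\lambda_6^{-1/2}\lambda_{L-1}&i=1,\\\lambda_{i+2}^{-1/2}\lambda_d\lambda_{d+1}\cdots\lambda_L&i\ge2.\end{cases}$$

Let $M_d=\max\{\lambda_d^{-1/2},B_d\}$ and $M_1=\lambda_1^{-1/2}$. Then $s_*=\min_{2\le d\le L}M_d^{1/d}$.

**Lemma 3.** *(a) If $s\le\sqrt c$, then $\sum_d|v_d|s^d\lesssim\sigma(v)\max_{1\le d\le L}s^d/M_d$ for all $v$.*

*(b) For each $2\le d\le L$ there is a vector $v$ with $v_d=1$ and $\sigma(v)\lesssim M_d$, such that $|v_m|\lesssim\lambda_d$ for $m<d$ and $|v_m|\lesssim c^{d-m}$ for $m>d$.*

*Proof.* We begin with an interpolation identity. Fix $d=L-i$ and let $\psi(x)=x\prod_{m=d+1}^L(x-\lambda_m)$. Its coefficients converge to those of $x^{i+1}$. Each $\varphi_j$ has bounded coefficients, and its lowest term is $x^{j-1}$ with a coefficient of order one.

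The remainders of $\varphi_2,\dots,\varphi_{i+1}$ modulo $\psi$ therefore form a basis of $\operatorname{span}(x,\dots,x^i)$, with bounded inverse matrix. For $j\ge i+2$ the remainder of $\varphi_j$ tends to zero. Hence

$$\varphi_j-\sum_{l=2}^{i+1}a_{jl}\varphi_l=\psi\,q_j,$$

where $a_{jl}=o(1)$ and $q_j$ has bounded coefficients. Comparing coefficients of $x^{i+1}$ gives $|q_{i+2}(0)|\asymp1$. For $i\ge1$, comparing coefficients of $x$ gives $|a_{j2}|\lesssim\lambda_{d+1}\cdots\lambda_L$. Evaluating at $\lambda_m$ and summing against $v_m$, we obtain

$$U_j-\sum_{l=2}^{i+1}a_{jl}U_l=\sum_{m\le d}v_m\psi(\lambda_m)q_j(\lambda_m),\qquad|\psi(\lambda_m)|\asymp\lambda_m\lambda_{d+1}\cdots\lambda_L\quad(m\le d).\tag{3}$$

Also, $\varphi_*=\varphi_3+\varphi_2/c$ satisfies

$$|\varphi_*(\lambda_L)|\asymp\lambda_L^2,\qquad|\varphi_*(\lambda_m)|\lesssim\lambda_m/c\quad(m<L).\tag{4}$$

(a) Let $\sigma(v)=1$. Lemma 1(c) and (2) give $|z|\lesssim1$. Thus $|U_2|\lesssim\lambda_6^{1/2}$, $|U_3|\lesssim\lambda_4^{1/2}$, and $|U_j|\lesssim\lambda_j^{1/2}$ for $j\ge4$.

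Let $d$ maximize $|v_d|s^d$. Since $1\le s=o(c)$, we have $|v_m|\le|v_d|$ for $m>d$, and

$$\sum_{m<d}|v_m|\lambda_m=o(|v_d|\lambda_d).$$

So $S(v)=o(|v_d|)$, and Lemma 1(b) gives $|v_d|\lesssim\lambda_d^{1/2}$. It remains to show $|v_d|\lesssim1/B_d$ when $d\ge2$.

If $i=0$, then (4) gives $|v_L|\lambda_L^2\asymp|U_3+U_2/c|\lesssim\lambda_3^{1/2}$, as required.

If $i\ge1$, take $j=i+2$ in (3). The right side has absolute value of order $|v_d|\lambda_d\cdots\lambda_L$. For $i=1$ the left side is $O(\lambda_4^{1/2}+\lambda_L\lambda_6^{1/2})=O(\lambda_L\lambda_6^{1/2})$. For $i\ge2$ it is $O(\lambda_{i+2}^{1/2})$, because $|a_{j2}|\lesssim1/c$. In both cases $|v_d|\lesssim1/B_d$.

(b) Impose the conditions $w_{P_m}(v)=0$ for $m<d$. If $i=1$, add $z_3=0$. If $i\ge2$, add $U_2=\dots=U_{i+1}=0$. These are $L-1$ homogeneous linear conditions, so there is a solution $v\ne0$. For each $m>d$ it satisfies

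$$|v_m|\lambda_m\lesssim\sum_{l<m}|v_l|\lambda_l.$$

For $i=1$ this follows from (4). For $i\ge2$ it follows from (3), with $m$ in place of $d$ and $j=L-m+2$.

For $m<d$, Lemma 1(b) gives $|v_m|\lesssim S(v)$. Together these bounds give $S(v)\lesssim|v_d|\lambda_d+o(S(v))$. We may therefore normalize $v_d=1$, and then $S(v)\lesssim\lambda_d$. This proves the stated bounds on $v_m$, and shows that all path weights are $O(\lambda_d^{-1/2})$.

By Lemma 1(c) it remains to check that $|z|\lesssim B_d$.

* For $i=0$ we have $|U_j|\lesssim\lambda_L^{j-1}$, which suffices since $\lambda_L\ge1/c$.
* For $i=1$ we have $z_3=0$ and $|U_2|\lesssim\lambda_{L-1}$. Equation (4) gives $|v_L|\lambda_L^2\lesssim\lambda_{L-1}/c$, so $|U_j|\lesssim\lambda_{L-1}/c$ for $j\ge4$.
* For $i\ge2$ we have $z_2=\dots=z_{i+1}=0$, and (3) gives $|U_j|\lesssim\lambda_d\cdots\lambda_L$ for $j\ge i+2$. $\square$

*Proof of Theorem 1.* A $k$-cluster graph can be coupled to contain $G(n,(1-\gamma_0)p)$, so its diameter is at most $\lfloor a\rfloor+1$ whp. On this event the SPI vector is determined by its first $\lfloor a\rfloor$ coordinates. For $a<2$ only the edge count remains. In both classes it is within $o(1)$ in total variation of the same Poisson law. This proves the first assertion.

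Let $a>2$. We may replace the SPI vector by $Y$. Suppose $s\gtrsim s_*$. If $s\le\sqrt c$, choose $d\ge2$ with $M_d^{1/d}=s_*$. Otherwise choose $d=L$, and note that $M_L^{1/L}=o(\sqrt c)$. For the vector of Lemma 3(b), Lemma 1 gives

$$|\mathbb E_kf_v-\mathbb E_{k'}f_v|\asymp s^d,\tag{5}$$

and the standard deviation of $f_v$ in either class is $O(M_d+n^{-1/2}s^d)$. Chebyshev's inequality proves part 2.

Now suppose $s\lesssim s_*$, and put

$$\Delta=\sup_{v\ne0}\frac{|\mathbb E_kf_v-\mathbb E_{k'}f_v|}{\sigma(v)}.$$

Lemmas 1(d) and 3(a) give $\Delta\lesssim\max_ds^d/M_d$, where $s/M_1\le c/\sqrt n\to0$. Thus $\Delta\to0$ if $s/s_*\to0$. If $s\asymp s_*$, the same bound and (5) give $\Delta\asymp1$.

Since the least eigenvalue of $\Sigma$ tends to infinity, the lattice sums of the Gaussian densities converge to the corresponding integrals. By Lemma 2 the best accuracy is therefore $\Pr[N(0,1)\le\Delta/2]+o(1)$. The half-space $\{\mathcal N_k\ge\mathcal N_{k'}\}$ attains it. This proves parts 1 and 3. $\square$

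### 6.2 Comparison of GSPI Feature Vectors

*Proof of Theorem 2.* Let $s\to\infty$ and put $\mu=\gamma c$, so that $\mu^4=c^2s^2$. Write $\#H$ for the number of copies of $H$, and $K_4^-$ for $K_4$ minus an edge. The following are linear functions of the GSPI vector:

$$A_0=n_{1,1},\qquad A_1=\sum_xx\,n_{2,x}=\#P_2-3\#K_3,\qquad A_2=\sum_xx(x-1)n_{2,x}=4\#C_4-2\#K_4^-.$$

Expand them in the sums $\chi^\circ[F]$, defined like $\chi[F]$ but with factors $\xi_e-p$. In $A_1$ the coefficients of $P_2$ and $K_3$ are $1-3p$ and $-3$. In $A_2$ they are $(4+o(1))np^2$ and $-(6+o(1))np^2$. Choose $b_0,b_1$ so that $P_1$ and $P_2$ have coefficient zero in $\Psi=A_2-b_1A_1-b_0A_0$. Then

$$\Psi-\mathbb E_1\Psi=(6+o(1))np^2\chi^\circ[K_3]+\sum_Fg_F\chi^\circ[F].$$

Here $F$ runs over the subgraphs of $K_4^-$ with four non-isolated nodes, $g_{C_4}=4+o(1)$, and $|g_F|\lesssim p^{\max\{4-e(F),0\}}$. In particular $|g_F|\Phi_F\lesssim c^4$ and $|g_F|\Phi_F^{1/2}\lesssim c^2$. Moreover,

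$$|\operatorname{Aut}F|\,\chi^\circ[F]=\sum_{F_0}Z(F,F_0,F\setminus F_0).$$

The terms with $F_0=\emptyset$ give the mean. By (1), a graph $F$ with a leaf contributes $O(c^4\gamma^2/n)=o(\mu^4)$, and $K_4^-$ contributes $O(p\mu^4)$. The cycles are evaluated with the traces of $J$. We obtain

$$\mathbb E_k\Psi-\mathbb E_1\Psi=(k-1+o(1))\big(\tfrac12\mu^4+np^2\mu^3\big).\tag{6}$$

Next consider a term of $g_F\chi^\circ[F]$ with $e_0=e(F_0)\ge1$. We bound its norm by (1).

* If $F_0$ covers all four nodes, then $\Phi_{F_0}\ge\Phi_F$ and the norm is $O(c^2)$.
* If $F_0$ misses a leaf of $F$, that leaf is free. Since $\Phi_{F_0}\ge c^2$, the norm is $O(c^3/n)=O(c^2)$.
* Otherwise $F$ is not a forest, so $e(F)\ge4$. Also $F_0$ has at most three nodes, so $\Phi_{F_0}\ge c^{e_0}$. The norm is $O(c^4\gamma^{4-e_0}c^{-e_0/2})=O(\mu^4s^{-e_0/2})$.

The last computation also bounds the non-constant terms of $\chi^\circ[K_3]$ by $O(\mu^3s^{-1/2})$. Hence the standard deviation of $\Psi$ is $o(\mu^4+np^2\mu^3)$. By (6) and Chebyshev's inequality, a threshold on $\Psi$ separates $k$ from $k'$ whp.

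For $s\to0$ we use the usual second moment argument [3, 16]. Let $J,J'$ come from two independent uniform partitions, and let $m_{ij}$ be the sizes of the intersections of their clusters. The likelihood ratio of the $k$-cluster model with respect to $G(n,p)$ has second moment

$$\mathbb E\prod_e\Big(1+\frac{p\gamma^2J_eJ'_e}{1-p}\Big)\le\mathbb E\exp\bigg(\frac s{(1-p)n}\Big[\frac{k^2}2\sum_{i,j}\Big(m_{ij}-\frac n{k^2}\Big)^2+O(n)\Big]\bigg).$$

Hoeffding's inequality for sampling without replacement gives $\Pr[|m_{ij}-n/k^2|>x\sqrt n]\le2e^{-2x^2}$. So the second moment tends to $1$, and each class is within $o(1)$ of $G(n,p)$ in total variation. $\square$

### 6.3 Inclusion-Exclusion over Paths

We now construct $\tilde n_d$ and prove Lemma 1. A *configuration* of level $d$ is an ordered list $Q_1,\dots,Q_m$ of distinct paths of length at most $d$ from a node $u$ to a node $u'$, taken up to isomorphism. We denote its union by $H$. For any graph $F$, define its *rank* and *deficiency* by

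$$r(F)=e(F)-|V(F)|+2,\qquad g(F)=d\,r(F)-e(F).$$

Then $\Phi_F=n^2\lambda_d^{r(F)}c^{-g(F)}$. If $F\subseteq H$ is non-empty, then $r(F)\le r(H)$.

When a path $Q_i$ is added to a graph containing $u$ and $u'$, its new edges split into *ears*. These are subpaths whose ends are old nodes and whose inner nodes are new. Each ear raises the rank by one. So adding a path never lowers the deficiency, and a path with two or more ears raises it by at least $d$.

Starting from the two nodes $u,u'$, we get $g(H)\ge0$. Hence for $1\le d\le L$,

$$\Phi_H\le nc^d,\qquad\text{and}\qquad\Phi_H\le c^{2d-g(H)}\ \text{ if }m\ge2.\tag{7}$$

Two paths from $u$ to $u'$ differ by an element of the binary cycle space, so $m\le2^{r(H)-1}$. For a large constant $R$, all configurations of level $L$ with $R+1$ paths thus have $\Phi_H=o(1)$. Whp no pair of nodes is joined by more than $R$ paths of length at most $L$. On this event, inclusion-exclusion shows that

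$$N_d=\sum_{m=1}^R\frac{(-1)^{m-1}}{2\,m!}\sum_{(Q_1,\dots,Q_m)}X_H\tag{8}$$

is the number of pairs at distance at most $d$. For each $m$, the corresponding term is, up to sign, a count of unordered sets of paths, so $N_d$ is always an integer. Put $N_d=0$ for $d\le0$ and $\tilde n_d=N_d-N_{d-1}$.

**Lemma 4.** *If $d\le L$ and a non-empty edge set $F\subseteq H$ is not a tree, then $\Phi_H\le c^d\,\Phi_F^{1/2}$.*

*Proof.* If $F$ is a disconnected forest, then $\Phi_F\ge n^2$ and (7) applies. Suppose that $F$ contains a cycle $C$. Let $x$ and $y$ be the distances in $H$ from $u$ and $u'$ to $F$. Then $x+y\le d$.

We can attach $u$ and $u'$ to $F$ using at most $x+y$ edges, without changing the rank. Adding the paths $Q_i$ afterwards shows that $g(H)\ge g(F)-x-y$.

We claim that also $g(H)\ge x+y$. Build $H$ from $u,u'$ one path at a time. If some path has two or more ears, then $g(H)\ge d\ge x+y$. Otherwise consider the ear that completes $C$. Its inner nodes have degree two at that moment, so the whole ear lies in $C$. Its length is therefore at most $d-x-y$, which proves the claim.

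Thus $g(F)\le2g(H)$. Since $r(H)\ge2$,

$$\Phi_H^2/\Phi_F=n^2\lambda_d^{2r(H)-r(F)}c^{g(F)-2g(H)}\le n^2\lambda_d^2=c^{2d}.\qquad\square$$

**Lemma 5.** *Let $m\ge2$ and $g=g(H)<d/2$. Then any two paths of the configuration meet exactly in a common initial segment and a common final segment. Each path has a private middle segment of length at least $d-2g$, whose edges and inner nodes lie on no other path. Moreover $r(H)=m$.*

*Proof.* Adding two paths $Q,Q'$ first gives $g(Q\cup Q')\le g<d$. So $Q'$ has exactly one ear relative to $Q$, which proves the first assertion. If the common segments have lengths $x$ and $y$, then

$$g(Q\cup Q')=(d-e(Q))+(d-e(Q'))+x+y.$$

Every shared initial or final segment of $Q$ thus has length at most $g-(d-e(Q))$. Removing the longest one at each end leaves at least $d-2g$ edges. Each path has a private edge and hence at least one ear. It has at most one ear because $g<d$. $\square$

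*Proof of Lemma 1.* We estimate $N_d$ using (8) and $X_H=\sum Z(H,F_0,F')$. The estimates pass to $Y_d$, which is a combination of $N_{d-j}$, $0\le j\le3$, with coefficients $O(c^j)$.

If $H$ contains a cycle of length $l$, then Lemma 4 and (7) give

$$\Phi_H\le c^d\,c^{\min\{2d,l\}/2}.\tag{9}$$

(a) The terms in which $F_0$ is a tree and $F'=\emptyset$ produce exactly $\sum_T\kappa_T\chi[T]$. Terms with $F_0$ non-empty and not a tree have norm $O(c^d)$, by (1) and Lemma 4. Terms with a tree $F_0$ and a free leaf also have norm $O(c^d)$, by (7).

In the remaining non-constant terms, $F_0$ is a tree with $t$ edges, and $F'$ has $f\ge1$ edges and no free leaf. Then $F_0\cup F'$ contains a cycle, of length at most $t+f$. By (1) and (9) the norm is

$$\lesssim c^dn^{-1/2}c^{\min\{2d,f\}/2}\gamma^f\le c^dn^{-1/2}s^d.$$

(d) The difference of means consists of the terms with $F_0=\emptyset\ne F'$. Those with a free leaf are $O(c^d)$. Otherwise $F'$ contains a cycle, of length $l$ say, and the term is $O(c^ds^{\min\{2d,l\}/2})$ by (9). This proves the upper bound.

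Let $s\to\infty$. Terms with $l<2d$ are then negligible. Terms with $l\ge2d$ are $O(\Phi_H\gamma^{2d})$, which is $o(c^ds^d)$ unless $r(H)=2$ and $g(H)=0$. By Lemma 5 this leaves the configuration of two internally disjoint paths of length $d$, with $F'=H=C_{2d}$. Its contribution is

$$-\tfrac14(p\gamma)^{2d}\big(\operatorname{tr}J^{2d}+O(n^{2d-1})\big)=-\big(\tfrac{k-1}4+o(1)\big)c^ds^d.$$

(b) Define the weight of a tree in $X_H$ or $N_d$ in the same way as in $f_v$. If $H$ contains $\operatorname{sub}(T,H)$ copies of $T$, the weight of $T$ in $X_H$ is

$$\operatorname{sub}(T,H)\,\Phi_H\,(nc^t)^{-1/2}(1+O(1/n)).\tag{10}$$

The first claim follows from (7). The single path of length $d$ contains $(d-j+1)_+$ copies of $P_j$. So the weight of $P_j$ in $\tilde n_d$ is

$$\tfrac12\lambda_j^{-1/2}c^d\big((d-j+1)_++O(\lambda_d)\big).$$

Passing to $c^{-d}Y_d$ takes the second backward difference of $(d-j+1)_+$ in $d$. This difference is $1$ at $d=j$ and $0$ elsewhere, which proves the second claim.

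(c) Fix a tree $T$ with $t$ edges that is not a path, and fix $g\ge0$ and $m\ge2$. For $d>2g+t$, count the configurations of $m$ paths with deficiency $g$ and a marked copy of $T$.

This count does not depend on $d$. By Lemma 5, lengthening every private segment by one edge is a bijection between the configurations of levels $d$ and $d+1$. It preserves the number of copies of $T$, since $T$ cannot lie inside a private segment and is too small to contain one.

Call a path *involved* if it is shorter than $d$, shares an edge with another path, or contains an edge of the marked copy. Let $m_e$ be the number of paths through the edge $e$. Since $r(H)=m$,

$$g=\sum_i(d-e(Q_i))+\sum_{e\in H}(m_e-1).$$

Hence at most $t+2g$ paths are involved. The other paths have full length and are internally disjoint from all the rest. The count therefore equals $\sum_j\binom mjb(j,g,T)$, where $b(j,g,T)$ counts the marked configurations of $j$ paths that are all involved. It vanishes unless $2\le j\le t+2g$.

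By (7) and (10), configurations with $2g+t\ge d$ have weight $O(c^{2d}(nc^{t+2g})^{-1/2})=O(c^d)$. For such $g$ we can replace the true count by any bounded number, at the same cost. So the weight of $T$ in $N_d$ is

$$(nc^t)^{-1/2}\sum_{m=2}^R\frac{(-1)^{m-1}}{2\,m!}\,n^2\lambda_d^m\sum_{g=0}^Lc^{-g}\sum_j\binom mjb(j,g,T)+O(c^d).$$

This also holds for $-2\le d\le0$, where the main term is itself $O(c^d)$. Passing to $Y_d$ multiplies $\lambda_d^m$ by $(1-c^{-m})(1-c^{1-m})^2$. Therefore

$$2w_T=\sum_{g=0}^L\sum_{j=2}^Rb(j,g,T)\,\lambda_{t+2g}^{-1/2}U_j+O(|v|).\tag{11}$$

With $l=t+2g$, the factor $\lambda_l^{-1/2}U_j$ equals

$$c^{(6-l)/2}z_2\ \ (j=2),\qquad c^{(3-l)/2}z_3-c^{(4-l)/2}z_2\ \ (j=3),\qquad c^{(j-l)/2}z_j\ \ (j\ge4).$$

We need a few values of $b$. Let $T_f$ be the star $K_{1,3}$ with one edge subdivided. For $g=0$ the paths are internally disjoint, and branching occurs only at $u$ and $u'$. So $b(2,0,T)=0$, and the only non-zero values for stars and for $T_f$ are

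$$b(j,0,K_{1,j})=2,\qquad b(3,0,T_f)=6.$$

Two paths with $g=1$ have a node of degree three only if they share their first or their last edge. This gives

$$b(2,1,K_{1,3})=2,\qquad b(2,1,T_f)=4.$$

Finally, $b(2,g,K_{1,j})=0$ for $j\ge4$, by Lemma 5.

In (11), unbounded coefficients of $z$ occur only for $T=K_{1,3}$. They are $-2c^{1/2}z_2$ from $(j,g)=(3,0)$ and $2c^{1/2}z_2$ from $(j,g)=(2,1)$, and they cancel. Hence $|w_T|\lesssim|z|+|v|$.

Up to errors $O(c^{-1/2}|z|+|v|)$, equation (11) also gives

$$w_{K_{1,j}}=z_j+O\big(\max_{l>j}|z_l|\big)\quad(3\le j\le R),\qquad w_{T_f}=-z_2+O\big(\max_{l\ge4}|z_l|\big).$$

Solving this triangular system downwards from $j=R$ gives $|z|\lesssim\max|w_T|+|v|$. $\square$

### 6.4 Local Limit Theorem

*Proof of Lemma 2.* We estimate the characteristic function of $Y$ at $\tau\in[-\pi,\pi]^L$. This cube is a fundamental domain for the frequencies, because $\Lambda$ has a triangular basis with unit diagonal. Put $v_d=c^d\tau_d$, so that $\tau\cdot Y=f_v$.

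Since $s^L\lesssim M_L\le\sqrt n$, the error in Lemma 1(a) is $O(|v|)$. Also $\gamma\le c^{-1/4}$ for large $n$. Fix $\delta>0$ such that $\lambda_L^{1/2}$, $c^{-1/4}$ and $n^{-1/2}$ are at most $n^{-\delta}$. Put $\eta=\delta/(2L+8)$ and $\varepsilon=\eta/(2D)$.

**Step 1: low frequencies.** We show that

$$\big|\mathbb E\,e^{\mathrm i(f_v-\mathbb Ef_v)}-e^{-\sigma(v)^2/2}\big|\lesssim n^{3\eta-\delta}\qquad\text{if }\sigma(v)\le2n^\eta.\tag{12}$$

We use discrete integration by parts, as in [17]. Let $W=\sigma(v)^{-1}\sum_T\kappa_T\chi[T]$, and let $W'$ be the same sum with each term divided by $e(T)$. Let $D_e$ be the derivative with respect to $\xi_e$, and put

$$\Gamma=\sum_ep_e(1-p_e)\,D_eW\,D_eW'.$$

Then $W=\sum_e(\xi_e-p_e)D_eW'$ and $\mathbb E\Gamma=\operatorname{Var}W=1+O(\gamma)$.

Consider a product of four derivatives, two at $e$ and two at $e'$. It expands over four trees with $t_1,\dots,t_4$ edges, each with its root edge removed, and the coefficients are $O(\prod_i(nc^{t_i})^{-1/2})$. A term has non-zero mean only if each remaining edge occurs at least twice. There are then $l\le\frac12\sum_i(t_i-1)$ distinct edges.

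Each component of their union contains an end of $e$ or $e'$, so at most $l$ nodes remain to be placed. These terms sum to $O(c^l)$ times the coefficient bound. Hence the product has mean $O((nc)^{-2})$.

If $e$ and $e'$ have no common node, a term contributes to the covariance of the two pairs only if the pairs share an edge. One component then contains an end of $e$ and an end of $e'$, which saves a factor $n$. Only $O(n^3)$ pairs $e,e'$ have a common node. Thus $\operatorname{Var}\Gamma\lesssim p^2n^3(nc)^{-2}=1/n$.

For $\phi(x)=\mathbb Ee^{\mathrm ixW}$, Taylor's formula in each $\xi_e$ now gives

$$\phi'(x)=-x\,\mathbb E[\Gamma e^{\mathrm ixW}]+O\Big(x^2\sum_ep\,\mathbb E\big[|D_eW'|(D_eW)^2\big]\Big)=-x\phi(x)+O\big((|x|+x^2)n^{-\delta}\big).$$

Integrate up to $x=\sigma(v)$. The remainder in Lemma 1(a) is $O(n^{-\delta}\sigma(v))$ by (2), so (12) follows.

**Step 2: choosing a tree.** Let $\sigma(v)\ge n^\eta$, and put

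$$\mathcal Q_t(v)=|v|^2+\sum_{e(T')>t}w_{T'}^2.$$

We claim that some tree $T$, with $t$ edges, satisfies

$$|\kappa_T|\le4,\qquad|w_T|\gtrsim n^{\eta/2},\qquad\mathcal Q_t(v)\lesssim n^{-2\varepsilon}w_T^2.\tag{13}$$

Let $j$ maximize $|v_j|$. If $|w_{P_j}|\ge n^\eta$, take $T=P_j$. By Lemma 1(b) and (2), $\kappa_T=(1+o(1))\tau_j$, larger trees have weight $O(c^{-1/2}|w_T|)$, and $|v|\lesssim n^{-\delta}|w_T|$.

Otherwise (2) gives $|v|=o(1)$, so every $\kappa_T$ is $o(1)$. Take $T$ maximizing $|w_T|n^{\varepsilon e(T)}$. Then $|w_T|\gtrsim n^{-\eta/2}\sigma(v)$, and (13) follows from this choice and (2).

**Step 3: reduction to fair bits.** Write $\xi_e=y_e\zeta_e$, where $y_e$ is Bernoulli with mean $2p_e$, $\zeta_e$ is a fair bit, and all are independent. Let $G^+=\{e:y_e=1\}$. Given $G^+$, expand

$$f_v=\sum_{A\subseteq G^+}f^+(A)\prod_{e\in A}(\zeta_e-\tfrac12).$$

Let $\kappa(A)=\kappa_T$ if $A$ is a copy of a tree $T$, and $\kappa(A)=0$ otherwise. Summing over $A\subseteq G^+$, define

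$$\mathcal Q_t^+(v)=\sum_{|A|=t}(f^+(A)-\kappa(A))^2+\sum_{|A|>t}f^+(A)^2.$$

If $f_v=\sum_B\hat f(B)\chi_B$, then $f^+(A)=\sum_{B\supseteq A}\hat f(B)\prod_{e\in B\setminus A}\frac{y_e-2p_e}2$. Orthogonality and Lemma 1(a) give $\mathbb E\mathcal Q_t^+(v)\lesssim\mathcal Q_t(v)$.

Let $K=\lceil\log^2n\rceil$. For each tree $T$, fix disjoint node sets $V_{l,x}$ of size $n_0=\lfloor n/(K(t+1))\rfloor$, indexed by $1\le l\le K$ and $x\in V(T)$. An *$l$-copy* of $T$ is a copy that places each $x$ in $V_{l,x}$. Put $C_0=n_0^{t+1}(2p)^t$. Call $G^+$ *typical* if:

1. its maximum degree is at most $3c$;
2. for each $T$ and $l$, it contains between $C_0/2$ and $2C_0$ $l$-copies of $T$;
3. $\mathcal Q_t^+(v)\le(\log n)\mathcal Q_t(v)$ for all $v$ and all $1\le t\le D$.

The first property holds whp by the Chernoff bound. The second holds whp by Chebyshev's inequality, since each count has relative variance at most $(\log n)^{O(1)}/(nc)$. For the third, apply Markov's inequality to the trace of the positive semidefinite form $\mathcal Q_t^+$ in a basis orthonormal for $\mathcal Q_t$. So $G^+$ is typical whp, and this event does not depend on $\tau$.

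**Step 4: high frequencies.** We show that for every constant $M$ and every typical $G^+$,

$$\big|\mathbb E[e^{\mathrm if_v}\mid G^+]\big|\lesssim n^{-M}\qquad\text{if }\sigma(v)\ge n^\eta.\tag{14}$$

The decoupling and the Taylor expansion below follow Berkowitz [5].

Take $T$ from (13) and write $\kappa=\kappa_T$. Let $\varepsilon_1\in(0,1)$ be a small constant, and put $\varepsilon_0=\varepsilon_1/16$. Define $\rho$ by $\rho^tC_0=\varepsilon_0/\kappa^2$. Then $\rho^t\asymp K^{t+1}/w_T^2=o(1)$.

For each edge $xy$ of $T$ form a *block*: take the edges of $G^+$ between $V_{l,x}$ and $V_{l,y}$, for all $l$, and keep each independently with probability $\rho$. Let $C_l$ be the number of $l$-copies that are kept entirely. Its mean $m_l$ lies between $\varepsilon_0/(2\kappa^2)$ and $2\varepsilon_0/\kappa^2$, so $m_l\gtrsim1$.

By the degree bound, a given $l$-copy shares exactly $j\ge1$ edges with $O(c^{t-j})$ others. Also $(\rho c)^t\lesssim m_lK^{t+1}/n$. Hence

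$$\mathbb E\,C_l(C_l-1)\le m_l^2+O\Big(m_l\sum_{j=1}^{t-1}(\rho c)^{t-j}\Big)\le2m_l^2.$$

Call $l$ *good* if $C_l\le\max\{1,\varepsilon_1/\kappa^2\}$. If $l$ is not good, then $C_l-1\ge\varepsilon_1/(2\kappa^2)$. So this event contributes at most $m_l/2$ to $\mathbb EC_l$. The variables $\kappa^2C_l\mathbf 1[l\text{ good}]$ are independent, bounded by $16$, and have mean at least $\varepsilon_0/4$. Thus whp

$$\sum_{l\text{ good}}\kappa^2C_l\ge\varepsilon_0K/8.\tag{15}$$

A set of at most $D$ edges meets all $t$ blocks with probability at most $(D\rho)^t$. Consider the part of the sum $\mathcal Q_t^+(v)$ coming from sets that meet all blocks. By (13), its mean is $O(\rho^t\mathcal Q_t^+(v))=o(n^{-\varepsilon})$. Fix blocks for which this part is at most $n^{-\varepsilon}$ and (15) holds.

Take independent copies $\zeta'_e$ of the bits in the blocks. Let $\partial f_v$ be the alternating sum of $f_v$ over the $2^t$ ways of using either $\zeta$ or $\zeta'$ in each block. Applying the Cauchy–Schwarz inequality once per block gives, conditionally on $G^+$,

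$$|\mathbb Ee^{\mathrm if_v}|^{2^t}\le\mathbb Ee^{\mathrm i\partial f_v}.$$

The operator $\partial$ removes every monomial that misses a block. A tree with exactly one edge in each block is an $l$-copy of $T$ for some $l$. Therefore

$$\partial f_v=\kappa\sum_{l=1}^KI_l+\mathcal R,\qquad I_l=\sum_{A\text{ kept }l\text{-copy}}\ \prod_{e\in A}(\zeta_e-\zeta'_e),\qquad\|\mathcal R\|_2^2\lesssim n^{-\varepsilon}.$$

The $I_l$ are independent and symmetric, with variance $2^{-t}C_l$. For good $l$ we have

$$|\mathbb Ee^{\mathrm i\kappa I_l}|\le\exp(-\Omega(\kappa^2C_l)).$$

If $\kappa^2C_l\le\varepsilon_1$, this follows from hypercontractivity and $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$, once $\varepsilon_1$ is small enough. If $C_l=1$, the expectation is $1-2^{-t}(1-\cos\kappa)$, and $|\kappa|\le4$.

Expand $e^{\mathrm i\mathcal R}$ to order $2h-1$, for a large constant $h$. By hypercontractivity the remainder has expected absolute value $O(n^{-\varepsilon h})$. The Taylor polynomial has $n^{O(1)}$ monomials, with coefficients of size $n^{O(1)}$, and each monomial involves $O(1)$ bits. All but $O(1)$ of the $I_l$ use none of these bits. By (15), the product of such a monomial with $e^{\mathrm i\kappa\sum I_l}$ has mean $O(e^{-\Omega(K)})$. This is smaller than every power of $n$, and (14) follows.

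**Step 5: inversion.** Let $\nu$ be the law of $Y$, and let $\nu'$ be its law given that $G^+$ is typical. Then $\|\nu-\nu'\|_1=o(1)$.

Fix a smooth function $\omega$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (2), $\sigma(v)\gtrsim n^\delta|\tau|$, so $\omega(\sigma(v)/n^\eta)$ is supported inside the cube. Let $\mathcal K$ be its inverse Fourier transform on $\Lambda$. This is a fixed Schwartz function, dilated by a linear map that expands every direction and normalized to preserve its integral. The translates of the unit cube by $\Lambda$ tile $\mathbb R^L$, so $\|\mathcal K\|_1=O(1)$.

Let $\mathcal E$ consist of the $y\in\Lambda$ with $|\Sigma^{-1/2}(y-\mathbb E_kY)|\le\log n$. Then

$$|\mathcal E|\lesssim(\log n)^L\sqrt{\det\Sigma}\le n^{O(1)},\qquad\sum_{y\in\mathcal E}\mathcal N_k(y)\to1.$$

By (14), $\nu'-\nu'*\mathcal K$ is pointwise $O(n^{-M})$ for every $M$. Together with $\|\mathcal K\|_1=O(1)$, this gives $\sum_{\mathcal E}|\nu-\nu*\mathcal K|=o(1)$.

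The region $\sigma(v)\le2n^\eta$ has volume $O(n^{L\eta}/\sqrt{\det\Sigma})$ in the variable $\tau$. By (12) and Fourier inversion,

$$|\nu*\mathcal K-\mathcal N_k|\lesssim\frac{n^{(L+3)\eta-\delta}}{\sqrt{\det\Sigma}}\le\frac{n^{-\delta/2}}{\sqrt{\det\Sigma}}$$

at every lattice point. Hence $\sum_{\mathcal E}|\nu-\mathcal N_k|\to0$. Both $\nu$ and $\mathcal N_k$ then have mass $o(1)$ outside $\mathcal E$, which proves the lemma. $\square$

## 7 Conclusions and Future Work

We have determined when the histogram of distances distinguishes different numbers of planted clusters, at average degree $n^{1/a}$ for every non-integer $a>1$. It either fails altogether or needs a polynomially stronger signal than the whole graph does. Recording the number of shortest paths removes this loss, and pairs at distance at most two are enough.

Theorem 1 does not cover integer $a$, where the inclusion-exclusion series cannot be cut off after a constant number of terms. Our theorems also concern the best classifier for each kernel, and they do not bound the number of training graphs a support vector machine needs to find it. Finally, the exact accuracy of the GSPI kernel at constant $s$ remains open.
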